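# The Exact Exponents of Monte-Carlo DAG Search in Games Whose Moves Commute

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hex and other placement games, two players alternately claim cells of a board, and the order of their moves does not affect the outcome. Merging transpositions turns the game tree on $N$ cells into a directed acyclic graph (DAG) with about $2^N$ leaves and $3^N$ nodes. We show that pruning gives no further exponential saving in the worst case, even with perfect move ordering. For a depth-$k$ search evaluated by random rollouts, identifying an $\varepsilon$-best move with risk $\delta$ takes $2^k\varepsilon^{-2}\ln(1/\delta)$ samples, up to factors polynomial in $k$ and logarithmic in $N$. The upper bound is attained by an expansion policy whose DAG has size independent of $N$ and whose guarantee also covers the unexpanded nodes. For solving the game, we construct instances in which every winning strategy reaches $(3-\gamma)^N$ nodes, for any fixed $\gamma>0$. As an application, Maker–Breaker games cannot be solved in time $(3-\gamma)^N$ under the Strong Exponential Time Hypothesis.

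**Keywords:** DAG, MCTS, BAI, Transpositions, Maker–Breaker games

## 1 Introduction

Game search has two classical ways of saving work. The first is pruning. In a uniform tree, the value of every instance can be certified from about the square root of the number of leaves [Knuth and Moore (1975)]. The second is to merge the move sequences that reach the same position. Pélissier, Nakamura and Tabata (2019) brought merging to best arm identification (BAI) by searching a growing single rooted DAG. They argued that the benefit increases with the number of transpositions, named Hex and Go as targets, and asked for an expansion policy whose guarantee extends to the leaves it never expands.

We determine the benefit in the extreme case of two-player games in which all moves commute. The DAG of such a game has about $2^N$ leaves and $3^N$ nodes. If the two savings could be combined, about $2^{N/2}$ leaves and $3^{N/2}$ nodes would always suffice to prove a win. A pairing strategy does achieve these numbers. We prove that in general the exponents of the entire DAG are necessary.

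The difficulty is that the payoff sees only the final colouring. It cannot punish a player for playing the right cells in the wrong order, and this freedom tends to give the winner a small strategy. Our main tool makes the payoff enforce a rule on the *intermediate* positions, using only logarithmically many extra cells.

**Related work** The fixed-confidence bounds of Kaufmann and Koolen (2017), Huang et al. (2017) and Pélissier et al. (2019) treat the frontier nodes as unrelated arms. They have one term per frontier node, which here means $\binom Nk\binom{k}{\lfloor k/2\rfloor}$ terms. Pelissier (2026) certifies decisions against unexpanded regions of one-player DAGs, given valid envelopes for those regions.

Rapid action value estimation (RAVE) shares rollouts between moves [Gelly and Silver (2011)]. Virtual Global Search and Monte Carlo Permutation Search [Cazenave (2006, 2025)] score a node by all rollouts that contain its moves in any order. The factor $2^k$ in our upper bound comes from this idea of Cazenave. Our addition on that side is the expansion policy. It exposes relevant cells by random restrictions, a device also used in junta testing [Iyer et al. (2021)], and it spreads its effort over scales in the manner of Levin [see Goldreich (2014)].

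Plaat et al. (1996) measured minimal search graphs with transpositions experimentally. Maker–Breaker games are PSPACE-complete [Schaefer (1978)], even with winning sets of size four [Galliot (2025)], and W[1]-complete in the number of moves [Bonnet et al. (2017)]. These results do not determine the base of the exponential. We know of no earlier lower bound that matches either $2^k$ or $3^N$. Our construction uses forcing and choice gadgets of the kind developed by Demer, Selinger and Wang (2021), together with two facts on monotone formulas due to Berkowitz (1982) and Valiant (1984).

**Our contribution** We prove that the sample complexity of depth-$k$ search has base exactly $2$ on boards of every size (Theorems 1 and 2). We also prove that the cost of solving the game has base exactly $3$. This holds unconditionally for searches that back values up through the DAG (Theorem 3), and for all algorithms under the Strong Exponential Time Hypothesis (Theorem 4).

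## 2 Best Arm Identification in Placement Games

### 2.1 Formalism

#### 2.1.1 The game DAG

The board has $N\ge2$ cells. Max and Min alternately take a free cell, and Max moves first. A *pattern* is a pair $s=(A,B)$ of disjoint sets, held by Max and Min respectively, with $|A|\le\lceil N/2\rceil$ and $|B|\le\lfloor N/2\rfloor$. The *nodes* of the DAG are the patterns with $|A|-|B|\in\{0,1\}$. The root is $s_0=(\varnothing,\varnothing)$, and the depth of a node is $|A|+|B|$.

A *terminal leaf* is identified with Max's final set $F$. Its oracle returns independent samples in $[0,1]$ with unknown mean $V(F)$. We assume nothing about $V$.

A set $F$ *extends* $(A,B)$ if $A\subseteq F$ and $B\cap F=\varnothing$. A *rollout* from $s$ draws a uniform terminal leaf extending $s$ and calls its oracle. From a node, this amounts to finishing the game with random moves. We write $\mu(s)$ for the mean reward of the rollout.

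#### 2.1.2 $(\varepsilon,\delta)$-PAC framework

Fix a horizon $1\le k\le N$. Set $V_k(s)=\mu(s)$ at depth $k$. At smaller depths, let $V_k(s)$ be the maximum or the minimum of $V_k$ over *all* children of $s$, according to whose turn it is. For $k=N$ this is the true value of the game.

An algorithm may call any terminal oracles adaptively, so in particular it may run rollouts. It stops almost surely, after $\tau$ calls, and recommends a child $\hat s$ of the root. It is $(\varepsilon,\delta)$-*correct* if, on every instance,
$$\mathbb P\big[V_k(s_0)-V_k(\hat s)\le\varepsilon\big]\ge1-\delta .$$

### 2.2 RAVE-exMCDS

#### 2.2.1 Expansion policy

The *RAVE gap* of a free cell $i$ in a pattern $s=(A,B)$ is
$$\Delta_s(i)=\mu(A\cup\{i\},B)-\mu(A,B\cup\{i\}).$$
A cell may matter within the horizon and yet have zero gap at the root. We will see that it must then show a gap at random nodes close to the end of the game, so the policy looks there.

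Let $\eta=\varepsilon/(4k)$, $\alpha=2^{-k}/(32k)$ and $h=\lfloor N/(8k)\rfloor$. A *scale* is an integer $j\ge0$ with $t_j=2^{j-1}\eta\le1$. For each scale, set
$$\beta_j=\frac{\alpha}{3^{j+1}},\qquad R_j=\Big\lceil\frac{72}{t_j^2}\ln\frac{32}{\beta_j}\Big\rceil,\qquad n_j=\Big\lceil\frac{12}{\beta_j}\ln\frac{2^{j+2}N}{\delta}\Big\rceil .$$

A *probe* at scale $j$ draws a uniform node $\rho$ with $2h$ free cells and runs $R_j$ rollouts from it. In each rollout, let $X$ be the reward, and let $x_i=1$ if Max gets cell $i$ and $x_i=-1$ otherwise. A free cell $i$ of $\rho$ receives a *vote* if the average of $2Xx_i$ has absolute value at least $2t_j/3$.

#### 2.2.2 Architecture

We write $s|_K$ for the pattern $s$ restricted to the cells of $K$.

> **Algorithm RAVE-exMCDS**
>
> 1. **Selection.** If $N<8k$, let $K$ be the whole board. Otherwise run $n_j$ probes at every scale $j$, and put in $K$ each cell with at least $n_j\beta_j/2$ votes at some scale $j$.
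> 2. **Expansion.** Form $K^+$ by adding $k$ other cells to $K$, or all of them if fewer remain. Expand the nodes of depth at most $k$ that use only cells of $K^+$.
> 3. **Sampling.** Run $T=\lceil 9\cdot2^k\varepsilon^{-2}\ln(4(N+1)^k/\delta)\rceil$ rollouts from the root. Let $\hat\mu(s)$ be the average reward of those whose leaf extends $s$, or $0$ if there are none.
> 4. **Recommendation.** Give each expanded node $s$ of depth $k$ the value $\hat\mu(s|_K)$. Back these values up through the expanded DAG, and return the best child of the root.

### 2.3 Sample complexity guarantees

**Theorem 1.** *For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, RAVE-exMCDS is $(\varepsilon,\delta)$-correct and uses*
$$\tau=O\Big(k^4\,\frac{2^k}{\varepsilon^2}\ln\frac N\delta\Big)$$
*rollouts. With probability at least $1-\delta$ it selects $O(k^32^k/\varepsilon^2)$ cells, and hence expands $(2^k/\varepsilon)^{O(k)}$ nodes, whatever the value of $N$.*

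The proof is in Appendix A. The sampling step never prunes, so one might expect an adaptive method to reduce the base $2$. Our first main result rules this out.

**Theorem 2.** *There are absolute constants $C$ and $k_0$ with the following property. For all $N\ge k\ge k_0$ and $0<\varepsilon\le1/8$, there is a payoff $V^0$ with Bernoulli oracles on which every $(\varepsilon,\delta)$-correct algorithm with $\delta\le1/4$ satisfies*
$$\mathbb E[\tau]\ \ge\ \frac1{k^{C}}\,\frac{2^k}{\varepsilon^2}\ln\frac1\delta .$$
*If the oracles are noiseless, then $\mathbb E[\tau]\ge2^k/k^C$.*

In the hard instance, Min is forced to answer every move with the first free cell of a line. This lets Max steer the game to a Catalan number of different colourings, and each of them has to be checked. Appendix B shows how to enforce such a rule, and Appendix C proves the theorem.

***Remark** The payoff $V^0$ does not depend on the algorithm. The bound therefore applies even to an algorithm that has guessed $V^0$, orders its moves perfectly, and only has to confirm its guess. For $k=N$, such an algorithm saves at most a factor $N^{O(1)}$ over sampling every terminal leaf.*

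## 3 Size of the DAG That Proves a Win

We now count internal nodes, which govern the cost of backpropagation. A *Maker–Breaker game* is a placement game given by a list of *winning sets*. Max wins if he takes all the cells of one of them, and Min wins if he takes a cell from each.

Suppose that a search proves a win for Min by backing up values from decided positions. It needs one refuted child at each Min node of its proof, and all children at each Max node. So it visits every undecided node reached by some winning strategy. This applies to alpha–beta search with a transposition table and to proof-number search, with any move ordering.

**Theorem 3.** *For every $\gamma\in(0,1)$ and all sufficiently large $N$, there is a Maker–Breaker game with $N$ cells and $N^{O(1)}$ winning sets, won by Min, in which every winning strategy reaches at least $(3-\gamma)^N$ distinct undecided nodes.*

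The whole DAG has at most $3^N$ nodes, so the base is optimal. The proof, in Appendix D, enforces a rule under which the *order* of Max's moves dictates which cells Min must take. Max then controls both colours of the position.

## 4 Application: The Time Complexity of Maker–Breaker Games

Dynamic programming over the DAG solves a Maker–Breaker game with $N$ cells and $E$ winning sets in time $3^N(N+E)^{O(1)}$. Theorem 3 leaves room for a faster algorithm that reasons directly about the list of winning sets.

The Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) states that, for every $\gamma'>0$, there is a clause width for which satisfiability on $\nu$ variables cannot be decided in time $O((2-\gamma')^\nu)$.

**Theorem 4.** *Suppose that, for some $\gamma\in(0,1)$, the winner of a Maker–Breaker game can be decided in time $(3-\gamma)^N(N+E)^{O(1)}$. Then, for some $\gamma'>0$, satisfiability of CNF formulas with $\nu$ variables and length $L$ can be decided in time $(2-\gamma')^\nu L^{O(1)}$. In particular, SETH fails.*

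The reduction stores almost $\log_23$ Boolean variables in each cell, although Max makes only about $N/3$ moves to write them. It is given in Appendix E.

## 5 Summary and Discussions

When moves commute, each additional ply of Monte-Carlo search costs a factor of $2$ in rollouts, and the board size enters only through a logarithm. RAVE statistics suffice to choose a small DAG on which the search is correct with respect to all nodes at the horizon. Solving the game requires $2^{N-o(N)}$ leaves and $3^{N-o(N)}$ nodes in the worst case. The square-root law of game trees therefore does not survive the merging of transpositions.

**Future directions** Theorems 1 and 2 differ by a factor $k^{O(1)}\ln N$, which we have not tried to optimize. Our hard games have winning sets of logarithmic size. We do not know whether base $3$ is also needed for winning sets of bounded size, or for connection games such as Hex itself.

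# Supplementary materials

## A Proof of Theorem 1

Call a pattern *shallow* if $|A|\le\lceil k/2\rceil$ and $|B|\le\lfloor k/2\rfloor$. There are at most $(N+1)^k$ shallow patterns.

**Lemma 5.** *A uniform terminal leaf extends any given shallow pattern with probability at least $2^{-k}$.*

**Proof.** The pattern is contained in a node of depth $k$, so it suffices to treat such a node. Reveal the colours of its cells in an order of play. With $n$ cells unrevealed, Max's next cell has the right colour with probability $\lceil n/2\rceil/n\ge1/2$. That cell and Min's next cell are both right with probability $\lceil n/2\rceil\lfloor n/2\rfloor/(n(n-1))\ge1/4$. ∎

Call a cell *relevant* if removing it from some shallow pattern changes $\mu$ by more than $\eta$.

**Lemma 6.** *With probability at least $1-\delta/2$, the set $K$ contains all relevant cells and has size $O(k^32^k/\varepsilon^2)$.*

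**Proof.** We may assume $N\ge8k$.

*A relevant cell shows a gap at some scale.* Let $s'$ witness the relevance of $i$, and let $s$ be $s'$ with $i$ removed. Let $\mathcal E$ be the event that the probed node $\rho$ contains $s$ and leaves $i$ free.

We can generate $\rho$ by drawing a uniform leaf and freeing $h$ uniform cells of each colour. The leaf extends $s'$ with probability at least $2^{-k}$. Cell $i$ is then freed with probability at least $h/N\ge1/(16k)$. Given this, each cell of $s$ is freed with probability at most $h/(N/4)\le1/(2k)$. Hence $\mathbb P[\mathcal E]\ge\alpha$.

The number $\mu(s)$ is a convex combination of the two terms of $\Delta_s(i)$, and one of these terms is $\mu(s')$. Thus $|\Delta_s(i)|>\eta$.

Condition on $\mathcal E$, give $i$ a fixed colour, and complete $\rho$ uniformly. The law of the resulting leaf is invariant under the permutations that fix $i$ and the cells of $s$. It is therefore uniform among the extensions of $s$ that give $i$ this colour. It follows that $\mathbb E[\Delta_\rho(i)\mid\mathcal E]=\Delta_s(i)$.

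So $G=|\Delta_\rho(i)|\le1$ has conditional mean greater than $\eta$. Also $G\le t_0+\sum_jt_j\mathbf 1\{G\ge t_j\}$, while $t_0+\sum_jt_j3^{-j-1}\le\eta$. Hence $\mathbb P[G\ge t_j\mid\mathcal E]\ge3^{-j-1}$ for some scale $j$. At that scale,
$$\mathbb P\big[i\text{ is free and }|\Delta_\rho(i)|\ge t_j\big]\ge\beta_j.\tag{1}$$

*Few cells show a gap.* Fix $\rho$. The signs $x_i$ of its $2h$ free cells have mean $0$, variance $1$ and pairwise covariance $-1/(2h-1)$. Their covariance matrix therefore has norm at most $2$. Since $\Delta_\rho(i)=\mathbb E[2Xx_i]=\mathbb E[(2X-1)x_i]$,
$$\sum_i\Delta_\rho(i)^2=\mathbb E\Big[(2X-1)\sum_i\Delta_\rho(i)x_i\Big]\le\Big(2\sum_i\Delta_\rho(i)^2\Big)^{1/2}.$$
This gives $\sum_i\Delta_\rho(i)^2\le2$. Let $q_j(i)$ be the probability that $i$ is free and $|\Delta_\rho(i)|>t_j/3$. Then $\sum_iq_j(i)\le18/t_j^2$.

*Counting votes.* By Hoeffding's inequality, a probe misestimates a given gap by $t_j/3$ or more with probability at most $2e^{-R_jt_j^2/72}\le\beta_j/16$. Let $\pi_j(i)$ be the probability that a probe gives $i$ a vote. Then (1) implies $\pi_j(i)\ge15\beta_j/16$. In all cases $\pi_j(i)\le q_j(i)+\beta_j/16$, so at most $96/(\beta_jt_j^2)$ cells have $\pi_j(i)>\beta_j/4$.

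By Chernoff's bounds, a cell with $\pi_j(i)\ge15\beta_j/16$ is missed at scale $j$ with probability at most $e^{-n_j\beta_j/12}$. A cell with $\pi_j(i)\le\beta_j/4$ is selected at that scale with at most the same probability. The sum over cells and scales is at most $\delta/2$. Outside these events, all relevant cells are selected. Since
$$\frac1{\beta_jt_j^2}=\frac{12}{\alpha\eta^2}\Big(\frac34\Big)^j,\tag{2}$$
we also have $|K|=O(1/(\alpha\eta^2))=O(k^32^k/\varepsilon^2)$. ∎

**Proof of Theorem 1.** By (2), the selection step uses
$$\sum_jn_jR_j=O\Big(\frac1{\alpha\eta^2}\sum_j\Big(\frac34\Big)^j(j+k)\Big(j+\ln\frac N\delta\Big)\Big)=O\Big(k^4\frac{2^k}{\varepsilon^2}\ln\frac N\delta\Big)$$
rollouts. This bound also covers $T$.

Let $M_s$ be the number of root rollouts whose leaf extends a shallow pattern $s$. Hoeffding's inequality, Lemma 5 and the bound $1-e^{-\varepsilon^2/8}\ge\varepsilon^2/9$ give
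$$\mathbb P\big[|\hat\mu(s)-\mu(s)|>\varepsilon/4\big]\le2\,\mathbb E\big[e^{-M_s\varepsilon^2/8}\big]\le2e^{-T2^{-k}\varepsilon^2/9}\le\frac{\delta}{2(N+1)^k}.$$
With probability at least $1-\delta$, all these estimates are accurate and the conclusion of Lemma 6 holds. We work on this event.

Take any node $s$ of depth $k$, expanded or not. Removing its cells outside $K$ one at a time changes $\mu$ by at most $k\eta=\varepsilon/4$ in total. Hence $|\hat\mu(s|_K)-\mu(s)|\le\varepsilon/2$. Let $\hat V$ be obtained by backing up the numbers $\hat\mu(s|_K)$ through the *full* DAG. Then $|\hat V-V_k|\le\varepsilon/2$ at every node of depth at most $k$.

The function $\hat V$ is invariant under permutations of the cells outside $K$. If there is a cell outside $K^+$, then $|K^+\setminus K|=k$, so every expanded node of depth less than $k$ has a free cell in $K^+\setminus K$. A move to that cell has the same value as any move outside $K^+$. By backward induction, the algorithm computes $\hat V$ exactly on the expanded nodes. It returns a child that maximizes $\hat V$ among all children of the root, and this child is $\varepsilon$-optimal. At most $(|K^+|+1)^k$ nodes are expanded. ∎

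## B Enforcing a Rule Through the Payoff

### B.1 Refereed games

Let $Q$ be a set of cells divided into *blocks* of even size. In a *round*, Max takes a free cell of $Q$ and Min answers in the same block. Between rounds, the position $(A,B)$ is *balanced*: the two players hold equally many cells in each block.

A *refereed game* is played in rounds and is specified by two objects.

- A formula $\Psi$ of depth $d$, with binary AND and OR gates, whose inputs are *tests* of the form $[c\in A]$ or $[c\notin B]$ with $c\in Q$.
- A monotone Boolean function $H\ge H_0$ on the subsets of $Q$. Here $H_0(S)=1$ means that $S$ contains more than half of some block.

Max wins if $\Psi$ is true initially or after some round, or if $H(A)=1$ when $Q$ is full. Otherwise Min wins.

In a placement game, we say that a value of a function is *secured* once the function takes that value on all sets extending the current position.

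**Proposition 7.** *There are a set $Z$ of $10d+7$ new cells and monotone Boolean functions $J$ and $Y$, all independent of $H$, with the following properties. Let*
$$W(F)=J(F)\vee\big(Y(F)\wedge H(F\cap Q)\big),$$
*and consider the placement game with payoff $W$ on any board that contains $Q\cup Z$ and has at least $|Q|+2|Z|$ cells.*

1. *The winner of the refereed game can secure his value of $W$ ($1$ for Max, $0$ for Min) within the first $|Q|+2|Z|$ moves.*
2. *Suppose that play has consisted of rounds, followed by a move of Max in $Q$. If Min answers outside that block, or makes $\Psi$ true, then Max can secure $W=1$.*
3. *$Y$ depends only on $F\cap Z$. For each value of $F\cap Z$, the function $J$ depends on at most one other cell, which lies in $Q$.*

The function $J$ lets Max put the current position on trial. The function $Y$ makes him give up his chance of winning through $H$ when he does so.

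### B.2 Forced steps

A *step* is a set of cells with an *owner*, who is Max or Min. When Max holds $F$ and Min holds the rest, the step is either *regular* or *won* by one of the players.

- A *single step* has one cell. It is regular if the owner holds that cell, and won by the opponent otherwise. Its *script* is that the owner takes the cell.
- A *choice step* has four cells $x,x',y,y'$. It is regular if the owner holds exactly $\{x,x'\}$ or exactly $\{y,y'\}$. It is won by the owner if he holds both $x$ and $y$, or at least three cells. Otherwise it is won by the opponent. Its two *scripts* are the move sequences $x,y,x',y'$ and $y,x,y',x'$, with the owner moving first.

**Lemma 8.** *Suppose that the cells of a step are free and its owner is to move. If a player departs from the scripts, by playing anywhere else on the board, then the other player can win the step with at most two more moves, all inside the step.*

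**Proof.** In a single step, the opponent takes the cell.

In a choice step, suppose first that the owner opens with neither $x$ nor $y$. By symmetry we may assume that he does not open with $x'$. The opponent takes $y$ and then one of $x,x'$. The owner is confined to $\{x',y'\}$ or to $\{x,y'\}$, and loses the step.

Otherwise, by symmetry, the owner opens with $x$. If the opponent does not take $y$, the owner takes it and wins. If the owner next fails to take $x'$, the opponent takes it and confines him to $\{x,y'\}$. If the opponent finally fails to take $y'$, the owner takes it and has three cells. ∎

### B.3 Proof of Proposition 7

*Construction.* By duplicating subformulas, write $\Psi$ as a complete binary tree with $2d$ levels of gates, alternating between OR and AND, with OR at the root. The set $Z$ consists of a cell $z$ and the following disjoint steps, in order.

- Six single steps $u_1,v_1,u_2,v_2,u_3,v_3$. Max owns the $u_i$ and Min owns the $v_i$.
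- For each level of $\Psi$, from the root down, a choice step followed by a single step. Max owns both at an OR level, and Min owns both at an AND level.

When the scripts are played in order with Max starting, each step begins on its owner's turn. Max is to move after the last step.

If some step is not regular, let $J(F)=1$ exactly when the first such step is won by Max. If all steps are regular, the choice steps describe a path from the root of $\Psi$ to a test, with $\{x,x'\}$ meaning left and $\{y,y'\}$ meaning right. In that case set
$$J(F)=\begin{cases}\mathbf 1\{c\in F\}&\text{if the test is }[c\notin B],\\ \mathbf 1\{c\in F\text{ and }z\in F\}&\text{if the test is }[c\in A].\end{cases}$$
Finally, let $Y(F)=1$ exactly when $F$ contains at least one of $v_1,v_2,v_3$.

Property 3 is immediate. Giving Max one more cell of a step that is regular or won by him leaves that step won by him. The two final conditions are monotone as well, so $J$ is monotone.

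*The trial.* Suppose that Max is to move and the position on $Q$ is $(A,B)$. We claim the following.

- (a) If $Z$ is free and $\Psi(A,B)$ is true, Max can secure $J=1$.
- (b) If the first six steps have been played by script, the rest of $Z$ is free, and $\Psi(A,B)$ is false, Min can secure $J=0$.

The player in question follows the scripts. At his own choice steps he selects a true subformula in case (a) and a false one in case (b). At the other player's choice steps, both subformulas already have the required value. If the other player departs from a script, all earlier steps are regular, so Lemma 8 secures $J$. Otherwise play reaches a test with the required value, with $Q$ unchanged and Max to move.

If the test is $[c\notin B]$ and is true, Max holds $c$ or takes it now. If it is false, Min holds $c$. If the test is $[c\in A]$ and is true, Max takes $z$. If it is false, Max holds neither $c$ nor $z$, so after his next move Min holds one of them or can take one. This proves both claims. The player uses at most $|Z|$ moves.

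*Property 2.* If Min answers in the block and makes $\Psi$ true, apply (a).

Suppose that he answers outside the block. The block has an odd number of free cells, and Max takes one. He now leads by two in that block, and an even number of its cells are free. At least two of $v_1,v_2,v_3$ are free as well. Max pairs up the free cells of the block, and he pairs two free cells $v_i$.

Whenever Min plays in an untouched pair, Max takes the partner. Otherwise Max plays in any untouched pair. He obtains one cell of each pair, which gives him one of the $v_i$ and one cell more than half of the block. This secures $Y=H=1$.

*Property 1 when Max wins the refereed game.* Max follows his winning strategy. If Min answers outside the block, or if $\Psi$ is true at Max's turn, he proceeds as above. Otherwise $Q$ fills up with $H(A)=1$, and he takes $v_1$. In every case he makes at most $|Q|/2+|Z|$ moves.

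*Property 1 when Min wins the refereed game.* Min answers moves in $Q$ according to his winning strategy. If Max takes the first free cell among $u_1,u_2,u_3$, Min takes the corresponding $v_i$. This phase ends in one of two ways.

The first is that Min comes to hold all three $v_i$. Then $Y=0$ is secured. Since $Q$ has been played according to his winning strategy, $\Psi$ is false, and (b) secures $J=0$.

The second is that Max makes a move of any other kind before that. Min then takes the first free $u_i$, which secures $J=0$. It remains to secure $H=0$. Min continues the refereed game with an imagined position $(A',B')$, in which $B'$ is his actual set in $Q$ and $A'$ contains Max's actual set in $Q$.

After each move of Max, Min adds that cell to $A'$ if it is a free cell of the imagined position. If it is not, he adds any such free cell instead. He then plays the answer prescribed by his strategy, which is free on the real board. When the imagined position is full, $H(A')=0$, and every extension $F$ of the real position satisfies $F\cap Q\subseteq A'$. Monotonicity gives $H(F\cap Q)=0$.

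In both cases Min makes at most $|Q|/2+|Z|$ moves. ∎

## C Proof of Theorem 2

*The rule.* Let $Q=\{1,\dots,n\}$ be a single block, with $n$ even. We want $\Psi$ to say that some free cell precedes a cell of Min:
$$\bigvee_{c<c'}\big(\neg[c\in A]\wedge[c\notin B]\wedge\neg[c'\notin B]\big).$$
We remove the negations by Berkowitz's method. In a balanced position, exactly $|A|+n-|B|=n$ of the $2n$ tests are true. A test is therefore false exactly when a majority of the other $2n-1$ tests are true. Valiant (1984) proved that the majority of $m$ inputs has a formula of depth $O(\log m)$ with binary AND and OR gates. Substituting it for each negation gives a formula $\Psi$ of depth $O(\log n)$ that is correct on balanced positions.

Take the largest even $n$ with $n+2|Z|+4\le k$. For large $k$ it exists and satisfies $n\ge k-O(\log k)$.

*The refereed games.* With $H=H_0$, Min wins by always taking the first free cell. Indeed, $\Psi$ then stays false, and Max ends with exactly half of $Q$.

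Let $\mathcal S$ be the family of sets $S=\{c_1<\dots<c_{n/2}\}\subseteq Q$ whose complement $\{\bar c_1<\dots<\bar c_{n/2}\}$ satisfies $\bar c_j<c_j$ for all $j$. These sets are counted by a Catalan number:
$$|\mathcal S|=\frac1{n/2+1}\binom n{n/2}\ge\frac{2^n}{(n+1)^2}\ge\frac{2^k}{k^{O(1)}}.$$
For $S\in\mathcal S$, let $H_S$ agree with $H_0$ except that $H_S(S)=1$. This function is monotone, since every proper superset of $S$ contains more than half of $Q$.

With $H=H_S$, Max wins by playing $c_1,c_2,\dots$ in order. If Min's earlier answers were $\bar c_1,\dots,\bar c_{j-1}$, then the first free cell after the move $c_j$ is $\bar c_j$. Any other answer makes $\Psi$ true. If Min never gives another answer, the game ends with $A=S$.

Let $W^0$ and $W^S$ be the payoffs that Proposition 7 gives for $H_0$ and $H_S$. They differ only on sets $F$ with $F\cap Q=S$.

*The decision at the root.* Add a new choice step $x,x',y,y'$ owned by Max, and complete the board to $N$ cells with cells that do not affect the payoff. Given $W$, define
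$$V(F)=\begin{cases}\frac12+2\varepsilon&\text{if Max wins the new step},\\ \frac12-2\varepsilon&\text{if Min wins the new step},\\ \frac12&\text{if Max holds exactly }\{y,y'\}\text{ in it},\\ \frac12-2\varepsilon+4\varepsilon W(F)&\text{if Max holds exactly }\{x,x'\}\text{ in it}.\end{cases}$$
Write $V^0$ and $V^S$ for the payoffs obtained from $W^0$ and $W^S$.

A payoff secured within $k$ moves is the rollout mean at the horizon. Lemma 8 and Proposition 7 therefore determine the value $V_k$ of every first move.

- The move $y$ has value $\frac12$.
- The move $x$ has value $\frac12-2\varepsilon$ under $V^0$, and $\frac12+2\varepsilon$ under $V^S$.
- Every other move has value $\frac12-2\varepsilon$.

So the only $\varepsilon$-optimal move is $y$ under $V^0$, and $x$ under each $V^S$.

*Change of measure.* Let $\tau_F$ count the calls to leaf $F$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Lemma 1 of Kaufmann et al. (2016) states that, for any event $\mathcal A$ determined when the algorithm stops,
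$$\sum_F\mathbb E_0[\tau_F]\,\mathrm{kl}\big(V^0(F),V^S(F)\big)\ge\mathrm{kl}\big(\mathbb P_0[\mathcal A],\mathbb P_S[\mathcal A]\big).$$
Let $\mathcal A$ be the event that $y$ is recommended. The right side is at least $\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}\ge\frac13\ln\frac1\delta$. On the left, only leaves with $F\cap Q=S$ contribute, and each has divergence at most
$$\mathrm{kl}\big(\tfrac12-2\varepsilon,\tfrac12+2\varepsilon\big)=4\varepsilon\ln\frac{1+4\varepsilon}{1-4\varepsilon}\le64\varepsilon^2 .$$
These sets of leaves are disjoint for different $S$. Summing over $\mathcal S$ gives
$$\mathbb E_0[\tau]\ge\frac{|\mathcal S|}{192\,\varepsilon^2}\ln\frac1\delta .$$

With noiseless oracles, run the algorithm on $V^0$ and on $V^S$ with the same random seed. The two runs agree until a leaf with $F\cap Q=S$ is called. Under $V^0$, such a call must therefore occur with probability at least $1-2\delta\ge1/2$. Hence $\mathbb E_0[\tau]\ge|\mathcal S|/2$. ∎

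## D Proof of Theorem 3

We first design a rule for one block.

**Lemma 9.** *For every $\theta\in(2,3)$ there are an even $b$, a set of nonempty balanced positions on $b$ cells called faulty, and a set of $2^\ell\ge\theta^b$ balanced positions called targets, such that the following holds when the block is played in rounds.*

1. *Min can answer so that no faulty position ever occurs.*
2. *For each target, Max has a sequence of moves that leads to it unless a faulty position occurs.*

**Proof.** *The rule.* Order the cells and give them positive integer weights, to be chosen below. Let $w(A)$ be the total weight of $A$. For $A\ne\varnothing$, let $\lambda(A)$ be the $w(A)$-th cell outside $A$, if there is one. Call a balanced position faulty if $\lambda(A)$ is defined and is not in $B$.

Min's rule is to take $\lambda(A)$ when it is defined, and any free cell otherwise. Suppose that $\varnothing\ne A\subsetneq A'$ and that $\lambda(A')$ is defined. Then $w(A)<w(A')$, and the complement of $A$ contains that of $A'$. Hence $\lambda(A)$ is defined and precedes $\lambda(A')$.

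It follows that, whenever $\lambda(A)$ is defined, all of Min's earlier answers under the rule precede it. The cell $\lambda(A)$ is thus free. So Min can always follow the rule, which proves the first claim. Moreover, when $\lambda(A)$ is defined, any other answer gives a faulty position.

*The weights.* Let $r=2^j$ with $j\ge1$. Let $\Omega$ be the multiset that contains $r/2^i$ copies of $i$ for $1\le i\le j$, and one copy of $j+2$. It has $r$ elements. Since $\sum_{i=1}^ji\,r/2^i=2r-j-2$, their sum is $2r$.

The block consists of consecutive segments $P_0,P_1,\dots,P_r$. Segment $P_0$ has $2r$ cells of weight $1$. Every other segment has $3r$ cells, whose weights form three copies of $\Omega$. Thus $b=3r^2+2r$, which is even.

*The targets.* Max plays in phases $t=1,\dots,r$. In phase $t$ he takes $r$ cells of $P_t$ whose weights form $\Omega$, in an order of his choice.

During phase $t$, the earlier phases contribute weight $2r(t-1)$, and each of $P_0,\dots,P_{t-1}$ has exactly $2r$ cells outside $A$. If the weights played so far in this phase sum to $\sigma\in[1,2r]$, then $\lambda(A)$ is the $\sigma$-th cell of $P_{t-1}\setminus A$. Min's answers are therefore forced, and they never occupy a cell that Max needs later.

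The final position determines which cells Max took in each phase. Through Min's cells it also determines the partial sums $\sigma$, and hence the order of the weights. Let $r_1,\dots,r_{j+1}$ be the multiplicities in $\Omega$. The number of distinct final positions is then $M^r$, where
$$M=\prod_{i=1}^{j+1}\binom{3r_i}{r_i}\cdot\frac{r!}{r_1!\cdots r_{j+1}!}.$$
Apply Stirling's formula to these $O(j)$ factorials, all with arguments at most $3r$. This gives
$$M\ge2^{-O(j^2)}\Big(\frac{27}4\Big)^r\prod_{i=1}^{j+1}\Big(\frac r{r_i}\Big)^{r_i}=2^{-O(j^2)}\Big(\frac{27}4\Big)^r2^{2r-2}=3^{3r}\,2^{-O(j^2)}.$$
So $M^r\ge3^{b-o(b)}$ as $j\to\infty$. Fix $j$ with $M^r\ge2\theta^b$. Let $2^\ell$ be the largest power of two not exceeding $M^r$, and keep $2^\ell$ of the final positions as targets. ∎

From now on, fix $\theta\in(3-\gamma,3)$, so that $b$ and $\ell$ are constants. Let $Q$ consist of $g$ copies of the block, and take $H=H_0$. Two observations serve both remaining proofs.

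*Recognizing positions.* A balanced block is in a given balanced position $(A^*,B^*)$ exactly when
$$\bigwedge_{c\in A^*}[c\in A]\ \wedge\bigwedge_{c\in\text{block}\setminus B^*}[c\notin B]\tag{3}$$
is true. Indeed, within the block, (3) says that $A\supseteq A^*$ and $B\subseteq B^*$. The chain $|A|\ge|A^*|=|B^*|\ge|B|=|A|$ then forces equality. Let $\Psi_{\rm fault}$ be the OR of (3) over all blocks and all faulty positions. It has depth $\log_2g+O(1)$.

*Listing winning sets.* Let $W$ come from Proposition 7, for any $\Psi$. List all sets that lie in the union of $Z$ and a single block and on which $W$ equals $1$. There are at most $g\,2^{b+|Z|}$ of them.

If $F$ contains a listed set, then $W(F)=1$ by monotonicity. Conversely, suppose that $W(F)=1$. By property 3 and the definition of $H_0$, the value remains $1$ when $F$ is restricted to $Z$ and one suitable block. So the list defines a Maker–Breaker game with payoff $W$.

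**Proof of Theorem 3.** Take $\Psi=\Psi_{\rm fault}$ and the largest $g$ with $gb+2|Z|\le N$. Then $gb\ge N-O(\log N)$, and there are $N^{O(1)}$ winning sets. Min wins the refereed game by Lemma 9, so he wins the Maker–Breaker game.

Fix any winning strategy of Min, and choose one target in each block. Let Max play the corresponding sequences, block after block. By property 2 of Proposition 7, the strategy never answers outside the block and never creates a faulty position. It therefore reaches the chosen combination of targets.

There are $2^{\ell g}\ge\theta^{N-O(\log N)}$ combinations, which is at least $(3-\gamma)^N$ for large $N$. At these nodes Max has not won, since Min's strategy is winning. Min has not yet won either, since the winning set $\{u_1,v_1\}$ is untouched. ∎

## E Proof of Theorem 4

Let $\varphi$ be a CNF formula with $\nu$ variables, length $L\ge\nu$ and no empty clause. Use $g=\lceil\nu/\ell\rceil$ blocks from Appendix D, and assign at most $\ell$ variables to each. Identify the targets with $\{0,1\}^\ell$, so that a target assigns values to the variables of its block.

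In $\varphi$, replace each literal by the OR of (3) over those targets of its block that make the literal true. Call the result $\Psi_\varphi$, and set
$$\Psi=\Psi_{\rm fault}\vee\Psi_\varphi .$$
This formula has size $O(L)$ and a constant number of layers of unbounded fan-in. With binary gates, its depth is $O(\log L)$.

Suppose that $\varphi$ is satisfiable. Max steers the blocks to the targets that encode a satisfying assignment. Either a faulty position occurs or $\Psi_\varphi$ becomes true, so he wins the refereed game.

Suppose that $\varphi$ is unsatisfiable. Then $\Psi_\varphi$ is false in every balanced position, since otherwise the blocks standing at targets would give a partial assignment that satisfies all clauses. Min avoids faulty positions by Lemma 9, and Max ends with exactly half of each block. So Min wins.

By Proposition 7 and the listing in Appendix D, we obtain a Maker–Breaker game that Max wins exactly when $\varphi$ is satisfiable. It has $L^{O(1)}$ winning sets, and they can be listed in polynomial time. Its number of cells is
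$$N=gb+2|Z|\le\frac{\nu}{\log_2\theta}+O(\log L).$$
The assumed algorithm therefore decides $\varphi$ in time
$$(3-\gamma)^NL^{O(1)}\le2^{\nu\,\ln(3-\gamma)/\ln\theta}\,L^{O(1)}.$$
Since $\theta>3-\gamma$, the coefficient of $\nu$ in the exponent is a constant smaller than $1$. ∎
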